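\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Oh}{\mathcal O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title{Selective $G$-Bispectra of Asymptotically Optimal Size\\ for All Finite Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $G$-Bispectrum describes a generic signal on a finite group $G$ up to translation, using $|G|^2$ numbers. Mataigne et al.\ showed that $\Oh(|G|)$ of them suffice for the commutative groups, the dihedral groups and the two octahedral groups. We remove the restriction on the group and find the optimal leading constant. For every finite group, some $|G|+\Oh(|G|^{1/2}\log^4|G|)$ real scalars of the $G$-Bispectrum determine a generic signal up to translation, and at least $|G|$ are needed. A selection of $\Oh(|G|\log^4|G|)$ scalars can be inverted in polynomial time. If linear combinations of the scalars are allowed, $|G|+1$ numbers computed by two convolutions suffice. Our selections keep parts of the bispectral matrices, and this is necessary: for some groups, every complete selection of whole matrices has $(1-o(1))|G|^2$ entries.
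\end{abstract}

\section{Introduction}

Many signals are of interest only up to a symmetry. A rotated image, for instance, still shows the same object. When the symmetries form a finite group $G$, one wants a description of the signal that forgets the action of $G$ and nothing else. A signal on $G$ has $|G|$ degrees of freedom, so one may hope for a description of about that length.

\paragraph{$G$-Bispectrum} The classical description consists of cubic polynomials: the $G$-Triple Correlation, or its Fourier transform, the $G$-Bispectrum. Kakarala \cite{kak} proved that they determine, up to translation, every signal whose Fourier coefficients are invertible. Bandeira et al.\ \cite{bandeira} and Edidin and Katz \cite{ek} invert them on any finite group by tensor decomposition. They also serve as pooling layers in equivariant networks \cite{sm}. Their drawback is their size, $|G|^2$.

\paragraph{Limitations of existing selections} Building on the cyclic case \cite{gian,kakthesis}, Mataigne, Mathe, Sanborn, Hillar and Miolane \cite{source} introduced the \emph{selective} $G$-Bispectrum, which keeps only some of the bispectral matrices. They proved completeness with $\Oh(|G|)$ scalars for commutative, dihedral, octahedral and full octahedral groups. Later work treats the disk \cite{disk}, and provides a software library and a conjecturally complete selection on the sphere \cite{lib}. The selection rule of \cite{source} can be run on any finite group, and \cite{lib} quotes the bound of $\Oh(|G|)$ scalars for finite groups in general. For a general group, however, \cite{source} bounds only the number of matrices, and does not prove completeness. We show that for some groups no complete selection of whole matrices has linear size.

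Another route is to compress the full invariant. By the results of Dym and Gortler \cite{dg}, $2|G|+1$ generic linear combinations of its entries separate the signals covered by Kakarala's theorem, and $|G|+1$ separate generic signals. Each combination involves all $|G|^2$ entries, so this gives no selection, and it comes with no fast evaluation or inversion.

\paragraph{Contributions.}
\begin{itemize}
\item For every finite group and every choice of unitary bases for its irreducible representations, we prove that $(1+o(1))|G|$ real bispectral scalars are generically complete (Theorem~\ref{thm:main}). The leading constant is optimal.
\item For every finite group, we give a selection of nearly linear size with a polynomial-time inversion (Theorem~\ref{thm:inv}).
\item We give $|G|+1$ generically complete cubic invariants that cost two convolutions (Theorem~\ref{thm:fast}). For solvable groups, we obtain linear size, evaluation by convolutions and explicit inversion together (Theorem~\ref{thm:solv}).
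\item We prove lower bounds, including a quadratic one for selections of whole matrices (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Background: $G$-Triple Correlation and $G$-Bispectrum}

Throughout, $G$ is a finite group of order $n\ge2$ with identity $e$, and $\delta$ is the indicator function of $e$. A \emph{signal} is a function $\Theta:G\to\R$, and its \emph{translates} are the signals $g\mapsto\Theta(hg)$. Convolution is $(f*f')(x)=\sum_g f(g)f'(g^{-1}x)$. We fix a complete set $\widehat G$ of inequivalent irreducible unitary matrix representations (irreps). The irrep $\rho$ has degree $d_\rho$ and character $\chi_\rho$, and $\rho_0$ is the trivial irrep. A property holds \emph{generically} if it holds outside the zero set of a nonzero polynomial.

\paragraph{The $G$-Triple Correlation} This is the array
\[
T(\Theta)_{g,h}=\sum_{x\in G}\Theta(x)\Theta(xg)\Theta(xh),\qquad g,h\in G.
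\]

\paragraph{The $G$-Bispectrum} The Fourier coefficients of $\Theta$ are $\F_\rho=\sum_g\Theta(g)\rho(g)^\dagger$, and we put $m=\F_{\rho_0}=\sum_g\Theta(g)$. The signal is \emph{nonsingular} if all $\F_\rho$ are invertible. Equivalently, $\Theta$ is invertible for convolution, or the matrix $(\Theta(xy^{-1}))_{x,y}$ is invertible. The $G$-Bispectrum is the Fourier transform of $T(\Theta)$ on $G\times G$. Since $\sum_g\Theta(xg)\sigma(g)^\dagger=\F_\sigma\sigma(x)$, it is given by
\begin{equation}\label{eq:beta}
\beta(\Theta)_{\sigma,\tau}=\sum_{g,h}T(\Theta)_{g,h}\,\sigma(g)^\dagger\otimes\tau(h)^\dagger
=\sum_{x\in G}\Theta(x)\,\F_\sigma\sigma(x)\otimes\F_\tau\tau(x).
\end{equation}
These are the same matrices as in \cite{source}, written without Clebsch--Gordan matrices. A \emph{bispectral scalar} is the real part or the imaginary part of one entry of one $\beta_{\sigma,\tau}$. The bispectral scalars are real cubic forms in $\Theta$. By Fourier inversion they span the same space as the forms $T_{g,h}$. We call the elements of this space \emph{cubic invariants}.

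\paragraph{Complete $G$-Invariants}
\begin{theorem}[\cite{kak}]\label{thm:kak}
If $\Theta$ is nonsingular and $T(\Theta')=T(\Theta)$, then $\Theta'$ is a translate of $\Theta$.
\end{theorem}
Here $\Theta'$ is automatically nonsingular, because $\beta_{\rho_0,\rho}=m\F_\rho\F_\rho^\dagger$.

Let $L$ be the field of complex rational functions in the $n$ variables $\Theta(g)$. Let $K\subset L$ be the subfield generated over $\C$ by the $T_{g,h}$.

\begin{definition}
A list $\Phi$ of cubic invariants is \emph{generically complete} if, for generic $\Theta$, every signal $\Theta'$ with $\Phi(\Theta')=\Phi(\Theta)$ is a translate of $\Theta$. It is \emph{generating} if $\C(\Phi)=K$, that is, if the full $G$-Bispectrum is a rational function of $\Phi$.
\end{definition}

A generating list is generically complete. Indeed, we then have polynomial identities $Q(\Phi)T_{g,h}=P_{g,h}(\Phi)$ with $Q(\Phi)\not\equiv0$. If $Q(\Phi(\Theta))\ne0$, then $\Phi(\Theta')=\Phi(\Theta)$ gives $T(\Theta')=T(\Theta)$, and Theorem~\ref{thm:kak} applies when $\Theta$ is nonsingular.

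\section{Method: Selection by Rows and its Inversion}

\paragraph{The row-selective $G$-Bispectrum} Choose a set $\A\subset\widehat G$ and integers $0\le r_\tau\le d_\tau$, with $r_\sigma\ge1$ for $\sigma\in\A$. Define the representations
\[
\pi_1=\bigoplus_{\sigma\in\A}\sigma,\qquad \pi_2=\bigoplus_{\tau\in\widehat G}\tau^{\oplus r_\tau},
\]
of dimensions $D_1$ and $D_2$. Let $a\in\C^{D_1}$ be the row vector that concatenates the first row of each $\F_\sigma$, $\sigma\in\A$. Let $b\in\C^{D_2}$ concatenate the first $r_\tau$ rows of each $\F_\tau$. Put
\begin{equation}\label{eq:t}
a_x=a\pi_1(x),\qquad b_x=b\pi_2(x),\qquad t(\Theta)=\sum_{x\in G}\Theta(x)\,a_x\otimes b_x.
\end{equation}
By \eqref{eq:beta}, $t(\Theta)$ consists of $D_1D_2$ entries of the $G$-Bispectrum, namely the rows $(1,k)$ of $\beta_{\sigma,\tau}$ for $\sigma\in\A$ and $k\le r_\tau$.

We want the $n$ vectors $a_x\otimes b_x$ to be linearly independent, which forces $D_1D_2\ge n$. Our main technical result gives a stronger independence property with $D_1$ and $D_2$ both close to $\sqrt n$. Write $V(a)=a\otimes\C^{D_1}+\C^{D_1}\otimes a$.

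\begin{proposition}\label{prop:key}
For every finite group one can choose $\A$ and $(r_\tau)$ such that $\rho_0\in\A$, the representation $\pi_1$ is faithful,
\[
D_1=\Oh(\sqrt n\log n),\qquad D_2=\Oh(\sqrt n\log^3n),
\]
and a generic signal satisfies
\begin{equation}\label{eq:indep}
z_x\in V(a_x)\ \text{ and }\ \sum_{x\in G}b_x\otimes z_x=0\quad\Longrightarrow\quad z_x=0\ \text{ for all }x.
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:key}. All implied constants in this paper are absolute.

\paragraph{Inverting the row-selective $G$-Bispectrum} Let $\Pi=\pi_1\otimes\pi_2$. Since $\pi_1$ is faithful, we can fix a column vector $\ell$ such that the $n$ vectors $\pi_1(x)\ell$ are distinct. Algorithm~\ref{alg} first obtains the span of the $a_x\otimes b_x$ from the single tensor $t$, and then finds one of these rank-one tensors in that span.

\begin{algorithm}[ht]
\caption{Inversion on an arbitrary finite group}\label{alg}
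\begin{algorithmic}[1]
\STATE \textbf{Input:} $t=t(\Theta)$. Let $m$ be the real cube root of its $(\rho_0,\rho_0)$ coordinate.
\STATE Compute $U=\operatorname{span}\{t\,\Pi(g):g\in G\}\subset\C^{D_1}\otimes\C^{D_2}$. Let $U'$ be $U$ with the two factors exchanged.
\STATE Compute $W=(U\otimes\C^{D_1})\cap(\C^{D_1}\otimes U')$.
\STATE Define $\kappa_0,\kappa_\ell:W\to U$ by contracting the last factor with the $\rho_0$ coordinate and with $\ell$.
\STATE Take an eigenvector $v$ of $\kappa_\ell\kappa_0^{-1}$, scaled so that its $(\rho_0,\rho_0)$ coordinate is $m^2$.
\STATE \textbf{Return} the solution $\widetilde\Theta$ of the linear system $t=\sum_g\widetilde\Theta(g)\,v\,\Pi(g)$.
\end{algorithmic}
\end{algorithm}

Steps 4 and 5 are Jennrich's method, which \cite{bandeira,ek} apply to the full triple correlation. Finding rank-one matrices in a subspace by passing to a higher tensor power is also an established idea \cite{dl,jlv}. The generic guarantees in those papers concern rank-one matrices chosen independently of one another. Ours form a single $G$-orbit, which is why Proposition~\ref{prop:key} is needed.

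\section{Theory: Completeness for All Finite Groups}

\paragraph{Known Theorems} The earlier results on finite groups can be collected as follows.

\begin{theorem}[\cite{source}, extending \cite{gian,kakthesis}]\label{thm:old}
A nonsingular signal is determined up to translation by $n$ complex entries of its $G$-Bispectrum if $G$ is commutative, by about $4n$ entries if $G$ is dihedral, by $172$ entries for the octahedral group, and by $334$ entries for the full octahedral group.
\end{theorem}

\paragraph{New Theorems} Our main theorem has no hypothesis on the group.

\begin{theorem}\label{thm:main}
For every finite group $G$ of order $n$ and every choice of $\widehat G$, there is a generating, and hence generically complete, list of at most
\[
n+\min\bigl\{\,n\log_23,\ C\sqrt n\,\log^4n\,\bigr\}
\]
bispectral scalars. Here $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The first bound is the useful one for small groups. It gives fewer than $2.59\,n$ real scalars for every group, at most $62$ for the octahedral group, and at most $124$ for the full octahedral group. The second bound is $(1+o(1))n$.

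At the cost of a polylogarithmic factor, the selection can be inverted efficiently.

\begin{theorem}\label{thm:inv}
For every finite group, the selection $t$ given by Proposition~\ref{prop:key} has $\Oh(n\log^4n)$ scalars and is generically complete. For generic $\Theta$, Algorithm~\ref{alg} returns a translate of $\Theta$. It uses $n^{\Oh(1)}$ arithmetic operations, one cube root and one $n\times n$ eigenvector computation.
\end{theorem}

The proof is in Appendix~\ref{app:inv}. We next allow linear combinations of bispectral scalars, provided that convolutions compute them.

\begin{theorem}\label{thm:fast}
For every finite group and a generic filter $\phi:G\to\R$, the $n+1$ cubic invariants
\[
T_{e,h}=\sum_x\Theta(x)^2\Theta(xh)\quad(h\in G),\qquad c_\phi=\sum_x(\Theta*\phi)(x)^3
\]
are generating, and hence generically complete. They cost two convolutions and $\Oh(n)$ further operations.
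\end{theorem}

\begin{theorem}\label{thm:solv}
For every solvable group there is an explicit generically complete list of fewer than $7n$ cubic invariants. It is computed by $\Oh(1)$ convolutions on each quotient $G/N_j$ along a chief series $(N_j)$. For generic signals it can be inverted with $\Oh(n^3)$ arithmetic operations and root extractions.
\end{theorem}

The proofs are in Appendices~\ref{app:main} and~\ref{app:solv}. All the groups of Theorem~\ref{thm:old} are solvable. Finally, we show that these counts leave little room for improvement, and that the bispectral matrices must be split.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Every generically complete list of cubic invariants has at least $n$ members.
\item[(b)] For some finite groups, every generating list has at least $n+1$ members.
\item[(c)] Let $p$ be an odd prime, and let $G$ be the group of invertible affine maps of $\mathbb F_p$, of order $n=p(p-1)$. Every generically complete family of whole matrices $\beta_{\sigma,\tau}$ has at least $(1-1/p)^2n^2$ entries.
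\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\section{Comparison of the invariants}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllcc}
\toprule
Invariant & Groups & Size & Entries of $\beta$ & Inversion procedure\\
\midrule
Full \cite{kak,bandeira} & all & $n^2$ & yes & yes\\
Selective \cite{source} & those of Theorem~\ref{thm:old} & $\Oh(n)$ & yes & yes$^*$\\
Dense combinations \cite{dg} & all & $n+1$ & no & no\\
\midrule
Theorem~\ref{thm:main} & all & $(1+o(1))n$ & yes & no\\
Theorem~\ref{thm:inv} & all & $\Oh(n\log^4n)$ & yes & yes\\
Theorem~\ref{thm:fast} (convolutions) & all & $n+1$ & no & no\\
Theorem~\ref{thm:solv} (convolutions) & solvable & $<7n$ & no & yes\\
\bottomrule
\end{tabular}
\caption{Generically complete cubic invariants on a group of order $n$. The last column records whether an efficient procedure is given. $^*$For non-commutative groups, the procedure of \cite{source} uses a unitary factor that it does not compute.}\label{tab}
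\end{table}

Table~\ref{tab} summarizes the results. Their hypotheses on the signal differ. Theorem~\ref{thm:old} is stated for all nonsingular signals, whereas our theorems exclude a proper algebraic set that may contain some nonsingular signals. In both cases the excluded signals form a closed set of measure zero. For commutative groups, Theorem~\ref{thm:old} remains the simpler choice. All our statements concern exact arithmetic.

\section{Conclusion and Future works}

On every finite group, a generic signal is determined up to translation by asymptotically as many bispectral scalars as it has degrees of freedom. We do not know whether $n+\Oh(1)$ bispectral scalars always suffice. We also do not know whether the logarithmic factor in Theorem~\ref{thm:inv} can be removed while keeping a polynomial-time inversion. Stability under noise, and the behaviour of these invariants as pooling layers, remain to be studied.

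\begin{thebibliography}{99}\small
\bibitem{bandeira} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, A.~S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.} 66, 2023.
\bibitem{dl} L.~De Lathauwer. A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. \emph{SIAM J. Matrix Anal. Appl.} 28, 2006.
\bibitem{dg} N.~Dym, S.~J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
\bibitem{ek} D.~Edidin, J.~Katz. Orbit recovery from invariants of low degree in representations of finite groups. arXiv:2503.00009.
\bibitem{gian} G.~B. Giannakis. Signal reconstruction from multiple correlations: frequency- and time-domain approaches. \emph{J. Opt. Soc. Am. A} 6, 1989.
\bibitem{jlv} N.~Johnston, B.~Lovitz, A.~Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. arXiv:2212.03851.
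\bibitem{kakthesis} R.~Kakarala. \emph{Triple correlation on groups}. PhD thesis, UC Irvine, 1992.
\bibitem{kak} R.~Kakarala. The bispectrum as a source of phase-sensitive invariants for Fourier descriptors: a group-theoretic approach. \emph{J. Math. Imaging Vision} 44, 2012.
\bibitem{source} S.~Mataigne, J.~Mathe, S.~Sanborn, C.~Hillar, N.~Miolane. The selective $G$-Bispectrum and its inversion: applications to $G$-invariant networks. \emph{NeurIPS}, 2024. arXiv:2407.07655.
\bibitem{lib} J.~Mathe, A.~Myers Lantow, S.~Mataigne, N.~Miolane. \texttt{bispectrum}: selective $G$-bispectra made practical. arXiv:2605.07270.
\bibitem{disk} A.~Myers Lantow, N.~Miolane. Selective disk bispectrum: a complete and rotation invariant image descriptor. arXiv:2511.19706.
\bibitem{saltman} D.~J. Saltman. Noether's problem over an algebraically closed field. \emph{Invent. Math.} 77, 1984.
\bibitem{sm} S.~Sanborn, N.~Miolane. A general framework for robust $G$-invariance in $G$-equivariant networks. \emph{NeurIPS}, 2023.
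\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\end{thebibliography}

\appendix

\section{Choice of the rows: proof of Proposition~\ref{prop:key}}\label{app:key}

We first construct a well-spread orbit $(a_x)$. We then build $(b_x)$ in rounds, each of which removes part of the remaining solutions of \eqref{eq:indep}. Both steps use a random set $\mathcal R\subset\widehat G$ that contains each $\tau$ independently with probability $d_\tau/\sqrt n\le1$. Put $D(\mathcal R)=\sum_{\tau\in\mathcal R}d_\tau$. Since $\sum_\tau d_\tau^2=n$,
\begin{equation}\label{eq:D}
\E D(\mathcal R)=\sqrt n,\qquad \E D(\mathcal R)^2\le n+\sum_\tau d_\tau^3/\sqrt n\le2n.
\end{equation}

We use two standard inequalities. The Paley--Zygmund inequality states that $\Pr(X\ge\theta\,\E X)\ge(1-\theta)^2(\E X)^2/\E X^2$ for $X\ge0$ and $0<\theta<1$. The Gaussian series bound \cite[Theorem~1.5]{tropp} states that, for fixed complex $p\times q$ matrices $Z_k$ and independent real standard Gaussians $\gamma_k$,
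\begin{equation}\label{eq:tropp}
\Pr\Bigl(\Bigl\|\sum_k\gamma_kZ_k\Bigr\|\ge u\Bigr)\le(p+q)\exp\Bigl(-\frac{u^2}{2\nu}\Bigr),\qquad
\nu=\max\Bigl\{\Bigl\|\sum_kZ_kZ_k^\dagger\Bigr\|,\Bigl\|\sum_kZ_k^\dagger Z_k\Bigr\|\Bigr\}.
\end{equation}
Matrix norms are operator norms, and $\vect\tau(x)$ is the row vector of the entries of $\tau(x)$.

\begin{lemma}\label{lem:a}
There are a set $\A\ni\rho_0$, with $\pi_1$ faithful and $D_1=\Oh(\sqrt n\log n)$, and a unit vector $a\in\C^{D_1}$ with a nonzero component in each $\sigma\in\A$, such that the following holds. For every $\tau\in\widehat G$, the matrix with rows $\vect\tau(x)\otimes a\pi_1(x)$, $x\in G$, has squared norm $\Oh(\sqrt n\log^2n)$.
\end{lemma}

\begin{proof}
\emph{Choice of $\A$.} Let $c_{\sigma\tau}^\rho$ be the multiplicity of $\rho$ in $\sigma\otimes\tau$. By Cauchy--Schwarz,
\[
c_{\sigma\tau}^\rho\le\frac{d_\rho}n\sum_g|\chi_\sigma(g)\chi_\tau(g)|\le d_\rho.
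\]
Also $\sum_\sigma d_\sigma c_{\sigma\tau}^\rho=d_\tau d_\rho$, because tensoring the regular representation with $\tau$ gives $d_\tau$ copies of it. For $\mathcal S\subset\widehat G$ put $Y_{\tau\rho}(\mathcal S)=\sum_{\sigma\in\mathcal S}c_{\sigma\tau}^\rho/d_\rho$. Then $Y_{\tau\rho}(\mathcal R)$ is a sum of independent variables in $[0,1]$, and its mean is $d_\tau/\sqrt n\le1$. Since $\exp(y)\le1+2y$ on $[0,1]$, we get $\E\exp Y_{\tau\rho}(\mathcal R)\le\exp(2)$.

By Markov's inequality and a union bound over at most $n^2$ pairs, the probability that some $Y_{\tau\rho}(\mathcal R)$ exceeds $2\ln n+6$ is at most $\exp(-4)<1/32$. By \eqref{eq:D}, $D(\mathcal R)>32\sqrt n$ has probability at most $1/32$, and $D(\mathcal R)\ge\sqrt n/2$ has probability at least $1/8$. We can therefore fix an outcome with $\sqrt n/2\le D(\mathcal R)\le32\sqrt n$ and all $Y_{\tau\rho}(\mathcal R)\le2\ln n+6$.

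Form $\A$ by adding to $\mathcal R$ the irrep $\rho_0$ and at most $\log_2n$ irreps whose kernels intersect trivially. Such irreps exist, since each can be chosen to at least halve the common kernel. Each added irrep has degree at most $\sqrt n$ and adds at most $1$ to each $Y_{\tau\rho}$. Hence
\[
\sqrt n/2\le D_1=\Oh(\sqrt n\log n),\qquad Y_{\tau\rho}(\A)\le B:=2\ln n+7+\log_2n.
\]

\emph{Choice of $a$.} Let $\gamma\in\R^{D_1}$ be a standard Gaussian row vector, and let $Z^\tau$ have rows $\vect\tau(x)\otimes\gamma\pi_1(x)$. Then $Z^\tau=\sum_k\gamma_kZ_k$, where $Z_k$ is the same matrix with the $k$th basis vector in place of $\gamma$.

The $(x,y)$ entry of $\sum_kZ_kZ_k^\dagger$ is $(\chi_\tau\chi_{\pi_1})(xy^{-1})$. The matrices $\frac{d_\rho}n(\chi_\rho(xy^{-1}))_{x,y}$ are mutually orthogonal projectors with sum $I$. So the eigenvalues of $\sum_kZ_kZ_k^\dagger$ are the numbers $nY_{\tau\rho}(\A)\le nB$. By Schur orthogonality, $\sum_kZ_k^\dagger Z_k=(n/d_\tau)I$. Thus $\nu\le nB$ in \eqref{eq:tropp}.

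The matrix $Z^\tau$ has $n$ rows and at most $n^2$ columns. Take $u^2=2nB\ln(16n^3)$. The probability that $\|Z^\tau\|\ge u$ for some $\tau$ is at most $n\cdot2n^2/(16n^3)=1/8$. By Paley--Zygmund, $\|\gamma\|^2\ge D_1/10$ with probability at least $0.81/3>1/8$. Almost surely no coordinate of $\gamma$ vanishes. For a suitable outcome, $a=\gamma/\|\gamma\|$ therefore gives squared norms at most $10u^2/D_1=\Oh(\sqrt n\log^2n)$.
\end{proof}

\begin{lemma}\label{lem:b}
Let $V_x$, $x\in G$, be nonzero subspaces of a finite-dimensional Hilbert space, and let $\mathcal H=\bigoplus_xV_x$ be their external orthogonal sum. Suppose that
\begin{equation}\label{eq:spread}
\Bigl\|\sum_x\vect\tau(x)\otimes z_x\Bigr\|^2\le\Lambda\sqrt n\sum_x\|z_x\|^2\qquad\text{for all }\tau\in\widehat G,\ z\in\mathcal H.
\end{equation}
Then there are irreps $\tau_i$, possibly repeated, and row vectors $w_i\in\C^{d_{\tau_i}}$ with
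\[
\sum_id_{\tau_i}\le(1+2\Lambda)\sqrt n\,(1+\ln\dim\mathcal H),
\]
such that $z=0$ is the only common solution in $\mathcal H$ of the equations $\sum_xw_i\tau_i(x)\otimes z_x=0$.
\end{lemma}

\begin{proof}
Let $P_x$ be the orthogonal projector onto $V_x$. For $f:G\to\C$ define an operator on $\mathcal H$ by
\[
(H[f]z)_y=\sum_xf(xy^{-1})P_yz_x.
\]
It depends linearly on $f$, and $H[\delta]=I$. The quadratic form of $H_\tau:=H[\chi_\tau]$ is the left side of \eqref{eq:spread}. Together with $\sum_\tau d_\tau\chi_\tau=n\delta$, this gives
\begin{equation}\label{eq:H}
0\preceq H_\tau\preceq\Lambda\sqrt n\,I,\qquad\sum_\tau d_\tau H_\tau=nI.
\end{equation}
If $Jz=\sum_xz_x$, then $H_{\rho_0}=J^\dagger J$ and $\sum_xP_x=JJ^\dagger$. So we also have $\|\sum_xP_x\|\le\Lambda\sqrt n$.

\emph{Two moments.} Draw $\mathcal R$ and, independently, standard complex Gaussian row vectors $w_\tau\in\C^{d_\tau}$. Put
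\[
f_\tau(g)=w_\tau\tau(g)w_\tau^\dagger,\qquad H=n^{-1/2}\sum_{\tau\in\mathcal R}H[f_\tau].
\]
The operator $H$ is positive semidefinite, because
\begin{equation}\label{eq:form}
\langle Hz,z\rangle=n^{-1/2}\sum_{\tau\in\mathcal R}\Bigl\|\sum_xw_\tau\tau(x)\otimes z_x\Bigr\|^2.
\end{equation}
We have $\E f_\tau=\chi_\tau$, so $\E H=I$ by \eqref{eq:H}. Wick's formula gives
\[
\E f_\tau(g)f_\tau(h)=\chi_\tau(g)\chi_\tau(h)+\chi_\tau(gh).
\]
Let $\delta_g$ be the indicator of $g$. The contributions of the different $\tau$ to $H$ are independent and Hermitian, so
\[
\E H^2\preceq I+n^{-3/2}\sum_\tau d_\tau\,\E H[f_\tau]^2
=I+n^{-3/2}\sum_\tau d_\tau H_\tau^2+n^{-1/2}\sum_gH[\delta_g]H[\delta_{g^{-1}}].
\]
The last term comes from $\sum_\tau d_\tau\chi_\tau(gh)=n\delta(gh)$. By \eqref{eq:H}, the middle term is at most $\Lambda I$. Since $(H[\delta_g]H[\delta_{g^{-1}}]z)_y=P_yP_{gy}z_y$, the last term is block diagonal with blocks $n^{-1/2}P_y(\sum_xP_x)P_y$. It is therefore also at most $\Lambda I$. Thus
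\begin{equation}\label{eq:mom}
\E H=I,\qquad\E H^2\preceq(1+2\Lambda)I.
\end{equation}

\emph{One round.} Suppose that the equations chosen so far have a solution space of dimension $c>0$, with orthogonal projector $Q$. Let $r$ be the rank of $QHQ$. By \eqref{eq:form}, adding the equations for $(\tau,w_\tau)$, $\tau\in\mathcal R$, lowers the dimension by exactly $r$. We have $\tr(QHQ)\le\sqrt r\,\bigl(\tr[(QHQ)^2]\bigr)^{1/2}$ and $(QHQ)^2\preceq QH^2Q$. By Cauchy--Schwarz and \eqref{eq:mom},
\[
c^2=\bigl(\E\tr(QHQ)\bigr)^2\le\E r\cdot(1+2\Lambda)c.
\]
In view of \eqref{eq:D}, the variable $(1+2\Lambda)\sqrt n\,r/c-D(\mathcal R)$ has nonnegative mean. It is nonpositive when $r=0$, and $r>0$ has positive probability. Hence some outcome satisfies
\[
r>0,\qquad D(\mathcal R)\le(1+2\Lambda)\sqrt n\;r/c.
\]
We add the equations of that outcome.

\emph{Total size.} Repeating this gives dimensions $\dim\mathcal H=c_0>c_1>\dots>c_k=0$. The lemma follows from
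\[
\sum_{i<k}\frac{c_i-c_{i+1}}{c_i}\le\sum_{j=1}^{c_0}\frac1j\le1+\ln c_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Take $\A$ and $a$ from Lemma~\ref{lem:a}. Put $a_x=a\pi_1(x)$ and $V_x=V(a_x)$. Each $z_x\in V_x$ can be written as $a_x\otimes\eta_x+\alpha_x\otimes a_x$ with $\alpha_x\perp a_x$, and then $\|z_x\|^2=\|\eta_x\|^2+\|\alpha_x\|^2$. Apply the norm bound of Lemma~\ref{lem:a} to each coordinate of $(\eta_x)_x$ and of $(\alpha_x)_x$, and use the triangle inequality. This gives \eqref{eq:spread} with $\Lambda=\Oh(\log^2n)$. Since $\dim\mathcal H\le2n^2$, Lemma~\ref{lem:b} gives pairs $(\tau_i,w_i)$ with $\sum_id_{\tau_i}=\Oh(\sqrt n\log^3n)$.

Let $R_\tau\subset\C^{d_\tau}$ be spanned by the $w_i$ with $\tau_i=\tau$ and, if $\tau\in\A$, by the $\tau$-component of $a$. Put $r_\tau=\dim R_\tau$. Then $D_2\le D_1+\sum_id_{\tau_i}=\Oh(\sqrt n\log^3n)$.

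The Fourier transform maps $\C^G$ onto $\bigoplus_\tau\C^{d_\tau\times d_\tau}$. So there is a complex-valued $\Theta$ whose vector of first rows is this $a$, and for which the first $r_\tau$ rows of $\F_\tau$ span $R_\tau$. For this $\Theta$, each $w_i\tau_i(x)$ is the image of $b_x$ under a linear map that does not depend on $x$. Hence \eqref{eq:indep} holds for it.

Finally, for an arbitrary $\Theta\in\C^G$, consider the linear map
\[
(\eta_x,\alpha_x)_{x\in G}\longmapsto\sum_xb_x\otimes(a_x\otimes\eta_x+\alpha_x\otimes a_x).
\]
Its entries are polynomials in $\Theta$. Its rank is at most $n(2D_1-1)$, with equality exactly when $a\ne0$ and \eqref{eq:indep} holds. So some minor of that order is a nonzero polynomial. Such a polynomial does not vanish identically on $\R^G$, and \eqref{eq:indep} holds for generic real signals.
\end{proof}

\section{Generating selections: proofs of Theorems~\ref{thm:main} and~\ref{thm:fast}}\label{app:main}

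Here cubic invariants are regarded as polynomials on $\C^G$. We use two standard facts from algebraic geometry.
\begin{enumerate}
\item[(i)] If $\Phi$ is a list of polynomials and $\C(\Phi)$ has transcendence degree $n$, then the fibre of $\Phi$ through a generic point of $\C^G$ has exactly $[L:\C(\Phi)]$ points. This fibre avoids any hypersurface fixed in advance, since the image of a hypersurface has dimension less than $n$.
\item[(ii)] (B\'ezout's inequality.) Any system of polynomials of degree at most $d$ in $s$ variables has at most $d^s$ isolated zeros.
\end{enumerate}

\begin{lemma}\label{lem:tr}
The forms $T_{e,h}$, $h\in G$, are algebraically independent. In particular, $K$ has transcendence degree $n$.
\end{lemma}
\begin{proof}
The derivative of $\Theta\mapsto(T_{e,h})_h$ at $\Theta=\delta$ is $v\mapsto v+2v(e)\delta$, which is invertible.
\end{proof}

\begin{lemma}\label{lem:half}
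If $\Phi$ is a list of bispectral scalars with $[L:\C(\Phi)]\le d$, then adding at most $\log_2d$ bispectral scalars makes it generating.
\end{lemma}
\begin{proof}
The bispectral scalars generate $K$. While $\C(\Phi)\ne K$, one of them lies outside $\C(\Phi)$, and adding it divides $[L:\C(\Phi)]$ by at least $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:tr}, some $n$ bispectral scalars $\Phi$ are algebraically independent. By (i) and (ii), $[L:\C(\Phi)]\le3^n$. Lemma~\ref{lem:half} gives the first bound.

For the second bound we reduce the number of unknowns before applying B\'ezout's inequality. Take the rows of Proposition~\ref{prop:key}, and put $s=2D_2$. For real $\Theta$, let $\xi(\Theta)\in\R^s$ list the real and imaginary parts of the coordinates of $b$. The map $\xi$ is linear, and $\xi(\Theta)$ also determines $a$, which is a part of $b$. By \eqref{eq:t}, the real and imaginary parts of the coordinates of $t$ have the form
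\[
\sum_xq_{j,x}(\xi(\Theta))\,\Theta(x),\qquad j=1,\dots,2D_1D_2,
\]
where the $q_{j,x}$ are real quadratic forms.

For generic $\Theta$ the vectors $a_x\otimes b_x$ are linearly independent. To see this, apply \eqref{eq:indep} to $z_x=c_x\,a_x\otimes\eta$, with scalars $c_x$ and a fixed $\eta\ne0$. So the real matrix $(q_{j,x}(\xi(\Theta)))_{j,x}$ has rank $n$. Choosing $n$ suitable rows, we obtain a list $\Phi_0$ of $n$ bispectral scalars and an $n\times n$ matrix $M$ of quadratic forms in $s$ variables with
\begin{equation}\label{eq:M}
\Phi_0(\Theta)=M(\xi(\Theta))\,\Theta,\qquad\det M(\xi(\Theta))\not\equiv0.
\end{equation}
This polynomial identity also holds on $\C^G$, with $\xi$ extended linearly.

By \eqref{eq:M}, $L=\C(\Phi_0,\xi)$. So $\C(\Phi_0)$ has transcendence degree at least $n-s$. By Lemma~\ref{lem:tr}, we can add a list $\Phi_1$ of at most $s$ bispectral scalars so that $\Phi=(\Phi_0,\Phi_1)$ generates a field of transcendence degree $n$.

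Consider a generic fibre $\{\Phi_0=c_0,\ \Phi_1=c_1\}$. By (i), it is finite and avoids $\det M(\xi(\Theta))=0$. By \eqref{eq:M}, $\xi$ maps it bijectively onto the set of $y\in\C^s$ with
\[
\det M(y)\ne0,\qquad\xi\bigl(M(y)^{-1}c_0\bigr)=y,\qquad\Phi_1\bigl(M(y)^{-1}c_0\bigr)=c_1.
\]
The determinant of $M$ has degree $2n$, and its cofactors have degree $2n-2$. Multiply the two groups of equations by $\det M(y)$ and by $(\det M(y))^3$, respectively. This gives polynomial equations of degree at most $6n$ in $s$ variables. They have finitely many solutions in the open set $\det M\ne0$, so these solutions are isolated. By (i) and (ii),
\[
[L:\C(\Phi)]\le(6n)^s.
\]
Lemma~\ref{lem:half} now gives a generating list of size at most $n+s+s\log_2(6n)$. Since $s=\Oh(\sqrt n\log^3n)$, this is $n+\Oh(\sqrt n\log^4n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We follow the usual proof of the primitive element theorem. Let $K_0=\C(T_{e,h}:h\in G)$. By Lemma~\ref{lem:tr}, $K/K_0$ is a finite separable extension. So there are finitely many fields $K'$ with $K_0\subset K'\subsetneq K$. Each of them meets the complex span $\mathcal T$ of the $T_{g,h}$ in a proper subspace, because $\mathcal T$ generates $K$. Now
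\[
c_\phi=\sum_{g,h,k}\phi(g^{-1})\phi(h^{-1})\phi(k^{-1})\sum_x\Theta(xg)\Theta(xh)\Theta(xk).
\]
The inner sum equals $T_{g^{-1}h,g^{-1}k}$ and is symmetric in $g,h,k$. Hence $\phi\mapsto c_\phi$ is a polynomial map whose values span $\mathcal T$. For each $K'$, the condition $c_\phi\in K'$ therefore defines a proper algebraic set of real filters. Outside these finitely many sets, $K_0(c_\phi)=K$.

For the cost, $(T_{e,h})_h$ is the convolution of $x\mapsto\Theta(x^{-1})^2$ with $\Theta$, and $c_\phi$ needs only $\Theta*\phi$.
\end{proof}

\section{Inversion on arbitrary finite groups: proof of Theorem~\ref{thm:inv}}\label{app:inv}

The selection has at most $2D_1D_2=\Oh(n\log^4n)$ real scalars. Assume that $\Theta$ is nonsingular, that \eqref{eq:indep} holds, and that the numbers $a_x\ell$ are distinct. These conditions are generic. For the last one, note that $a\ (\pi_1(x)\ell-\pi_1(y)\ell)$ is a nonzero linear form in $\Theta$ when $x\neq y$.

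Put $v_x=a_x\otimes b_x$. These vectors are linearly independent, as shown in Appendix~\ref{app:main}, and $v_x\Pi(g)=v_{xg}$. The $(\rho_0,\rho_0)$ coordinate of each $v_x$ is $m^2$, so that of $t$ is $m^3\neq0$. This justifies step 1.

\emph{Step 2.} We have $t\,\Pi(g)=\sum_y\Theta(yg^{-1})v_y$. Since $\Theta$ is nonsingular, $U=\operatorname{span}\{v_x\}$.

\emph{Step 3.} An element of $W$ has two expressions,
\[
\sum_xa_x\otimes b_x\otimes\eta_x=\sum_x\alpha_x\otimes b_x\otimes a_x.
\]
Move the middle factor to the front and apply \eqref{eq:indep}. This gives $a_x\otimes\eta_x=\alpha_x\otimes a_x$ for every $x$, so $\eta_x$ is a multiple of $a_x$. Conversely, each $v_x\otimes a_x$ lies in $W$. These $n$ tensors therefore form a basis of $W$.

\emph{Steps 4--6.} We have $\kappa_0(v_x\otimes a_x)=mv_x$ and $\kappa_\ell(v_x\otimes a_x)=(a_x\ell)v_x$. So $\kappa_0$ is invertible, and $\kappa_\ell\kappa_0^{-1}$ has the eigenvectors $v_x$ with distinct eigenvalues. After scaling, $v=v_h$ for some $h$. As $t=\sum_g\Theta(hg)v_{hg}$, the output is $g\mapsto\Theta(hg)$. All the linear algebra takes place in dimension at most $D_1^2D_2=\Oh(n^{3/2}\log^5n)$, which gives the cost.

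\emph{Completeness.} Let $\Theta'$ be any signal with $t(\Theta')=t(\Theta)$, and mark its vectors with primes. Then $m'=m$. The $n$-dimensional space $U$ is contained in $\operatorname{span}\{v'_x\}$, so the two are equal. Hence $v'_e\otimes a'_e\in W$, and $v'_e$ is an eigenvector of $\kappa_\ell\kappa_0^{-1}$ with $(\rho_0,\rho_0)$ coordinate $m^2$. It follows that $v'_e=v_h$ for some $h$, and $v'_g=v_{hg}$ for all $g$. Comparing the two expansions of $t$ gives $\Theta'(g)=\Theta(hg)$. \qed

\section{Inversion on solvable groups: proof of Theorem~\ref{thm:solv}}\label{app:solv}

Write $f^\vee(x)=f(x^{-1})$, and denote pointwise products by a dot. For filters $\phi,\psi:G\to\C$, define the \emph{slice}
\[
S_{\phi,\psi}(\Theta)=\Theta^\vee*\bigl((\Theta*\phi)\cdot(\Theta*\psi)\bigr).
\]
It costs three convolutions. Its value at $h$ is $\sum_{g,k}T_{hg,hk}\,\phi(g^{-1})\psi(k^{-1})$, so its real and imaginary parts are cubic invariants. For the constant filter $1$ we have $S_{1,\delta}=mP$, where $P=\Theta^\vee*\Theta$. The values of this slice sum to $m^3$, so it determines $m$ and, when $m\ne0$, also $P$.

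Fix a chief series $G=N_0>\dots>N_J=1$. Summing $\Theta$ over cosets gives a signal on each $G/N_j$. Its triple correlation and its function $P$ are obtained from those of $\Theta$ by summing over cosets. We record $S_{1,\delta}$ on $G$. On each $G/N_j$, $j\ge1$, we record one real and one complex slice, specified below. The total is $n+3\sum_{j\ge1}|G/N_j|<7n$ real numbers.

The signal on $G/N_0$ is $m$. By induction it suffices to treat the following step. Let $N$ be a minimal normal subgroup of $G$, so that $N\cong\mathbb F_p^{\,k}$. The function $P$ is known, and the signal on $G/N$ is known up to translation. After replacing $\Theta$ by a translate, we may assume that $\theta=\Theta*1_N$ is known exactly. We must recover $\Theta$ up to translation. All generic conditions below, including nonsingularity, are imposed on every translate of $\Theta$.

\paragraph{Reduction to a function on $N$} The real slice is $S_{1_N,\delta}=\Theta^\vee*(\theta\cdot\Theta)$. With convolution inverses, it gives
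\[
y=P^{-1}*S_{1_N,\delta}=\Theta^{-1}*(\theta\cdot\Theta).
\]
Solve the linear system $\theta\cdot X=X*y$ for $X\in\R^G$. Writing $X=u*\Theta$ turns it into
\[
\theta\cdot(u*\Theta)-u*(\theta\cdot\Theta)=0.
\]
Every $u$ supported on $N$ is a solution, since $\theta$ is constant on cosets of $N$. The left side is polynomial in $\Theta$, and at $\Theta=\delta$ it equals $(1_N-1)\cdot u$. So for generic $\Theta$ there are no other solutions, and we have computed the space $\R^N*\Theta$.

For a character $\lambda$ of $N$, let $\epsilon_\lambda=\lambda/|N|$, extended by zero to $G$. Left convolution by $\epsilon_\lambda$ projects onto
\[
A_\lambda=\{f:\ f(hx)=\lambda(h)f(x)\text{ for all }h\in N,\ x\in G\},
\]
and $A_\lambda\cdot A_\mu\subset A_{\lambda\mu}$. The lines $\C\,\epsilon_\lambda*\Theta$ are now known. Choose a nonzero vector on each, compatibly with complex conjugation, and let $\Theta_0$ be their sum. Then $\Theta_0$ is real and nonsingular, and
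\[
\Theta=u*\Theta_0,\qquad u=\sum_\lambda z_\lambda\epsilon_\lambda,\qquad z_{\lambda^{-1}}=\overline{z_\lambda}\ne0.
\]
The identity $P=\Theta_0^\vee*(u^\vee*u)*\Theta_0$ gives $u^\vee*u$, and hence all $|z_\lambda|$.

\paragraph{Recovery of the phases} Let $\Omega$ be the orbit of a nontrivial character of $N$ under conjugation by $G$. Since $N$ is abelian, $|\Omega|\le[G:N]$. Since $N$ is an irreducible $\mathbb F_pG$-module, so is its dual, and $\Omega$ generates the character group of $N$. Choose coset representatives $g_i$ of $N$, and assign to them characters $\lambda_i\in\Omega$ so that every element of $\Omega$ occurs. The complex slice is $S_{\phi,\psi}$ with
\[
\phi(hg_i)=\lambda_i(h),\qquad\psi(hg_i)=\delta(h)\qquad(h\in N).
\]
The space $\bigoplus_{\lambda\in\Omega}A_\lambda$ contains $\phi$ and is stable under left convolution. Define
\[
c_{\lambda,\mu}(X)=X^\vee*\bigl((\epsilon_\lambda*X*\phi)\cdot(\epsilon_\mu*X*\psi)\bigr).
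\]
Then
\begin{equation}\label{eq:solv}
S_{\phi,\psi}(\Theta)=\sum_{\lambda\in\Omega}\sum_\mu c_{\lambda,\mu}(\Theta),\qquad
c_{\lambda,\mu}(\Theta)=z_\lambda z_\mu\overline{z_{\lambda\mu}}\;c_{\lambda,\mu}(\Theta_0).
\end{equation}
The value of $c_{\lambda,\mu}(\delta)$ at $hg_i$ is $(\lambda\mu)(h)/|N|$ if $\lambda_i=\lambda$, and is $0$ otherwise. These functions are linearly independent. So the $c_{\lambda,\mu}(\Theta)$ are independent for generic $\Theta$, and by \eqref{eq:solv} so are the known functions $c_{\lambda,\mu}(\Theta_0)$. One linear system therefore gives all the products $z_\lambda z_\mu\overline{z_{\lambda\mu}}$. With $\omega_\lambda=z_\lambda/|z_\lambda|$, we know
\[
\Gamma(\lambda,\mu)=\omega_\lambda\omega_\mu/\omega_{\lambda\mu}\qquad\text{for all }\lambda\in\Omega\text{ and all }\mu.
\]

We finish with the recursion familiar from commutative groups \cite{gian,source}. Choose a basis $\nu_1,\dots,\nu_k\in\Omega$ of the character group. Then $\omega_{\nu_i}^p=\prod_{j=0}^{p-1}\Gamma(\nu_i,\nu_i^j)$. Replacing $\Theta$ by its translate $g\mapsto\Theta(hg)$, $h\in N$, multiplies $z_\lambda$ by $\lambda(h)$. So every choice of the $k$ roots corresponds to such a translate. Make one choice. The formula $\omega_{\nu_i\mu}=\omega_{\nu_i}\omega_\mu/\Gamma(\nu_i,\mu)$ then gives all the phases, and hence a translate of $\Theta$.

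Any other signal with the same $P$, $\theta$ and slices is nonsingular and solves the first linear system. It thus has the form $u'*\Theta_0$ with $u'$ supported on $N$, and it yields the same $|z_\lambda|$ and $\Gamma$. So it is a translate of $\Theta$, which proves completeness by induction. A step on $G/N_j$ costs $\Oh(|G/N_j|^3)$ operations, and these costs sum to $\Oh(n^3)$. \qed

\section{Lower bounds: proof of Theorem~\ref{thm:lower}}\label{app:lower}

(a) Suppose that $\Phi$ has fewer than $n$ members. Near a generic signal it has constant rank less than $n$. By the constant rank theorem its fibre there is infinite, whereas a signal has at most $n$ translates.

\medskip
(b) The polynomial invariants of degree at most three separate generic orbits in $\C^G$ \cite{ek}. The array $T$ determines $m^3=\sum_{g,h}T_{g,h}$ and $m\sum_x\Theta(x)\Theta(xg)=\sum_hT_{g,h}$. So a generic complex fibre of $T$ is a single orbit of $G\times\mu_3$, where the group $\mu_3$ of cube roots of unity acts by scaling. By fact (i) of Appendix~\ref{app:main}, $K=L^{G\times\mu_3}$.

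Let $L_0$ be the field of homogeneous rational functions of degree zero. Then $L=L_0(m)$, with $m$ invariant and transcendental over $L_0$. Hence $K=L_0^G(m^3)$ is isomorphic over $\C$ to $L^G=L_0^G(m)$. A generating list of $n$ elements would therefore make $L^G$ purely transcendental over $\C$. Saltman \cite{saltman} constructed finite groups for which it is not.

\medskip
(c) Let $N\cong\mathbb F_p$ be the subgroup of translations. The group $G$ has $p-1$ irreps of degree one, all trivial on $N$, and one irrep $\rho$ of degree $p-1$. Consider the real functions $u$ supported on $N$ with $\sum_gu(g)=1$ and $u^\vee*u=\delta$. There are infinitely many, because the phase of each conjugate pair of nontrivial Fourier coefficients on $N$ can be chosen freely. For such $u$, every matrix $U_\tau=\sum_gu(g)\tau(g)^\dagger$ is unitary.

Let $\chi$ have degree one. By \eqref{eq:beta},
\[
\beta_{\chi,\tau}=\beta_{\tau,\chi}=\F_\chi\,\F_\tau\sum_x\Theta(x)\chi(x)\tau(x).
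\]
Replacing $\Theta$ by $u*\Theta$ fixes $\F_\chi$, replaces $\F_\tau$ by $\F_\tau U_\tau$, and multiplies the last sum on the left by $U_\tau^\dagger$. So it fixes every bispectral matrix other than $\beta_{\rho,\rho}$. For nonsingular $\Theta$, the infinitely many signals $u*\Theta$ are distinct. A generically complete family must therefore contain $\beta_{\rho,\rho}$, which has $(p-1)^4=(1-1/p)^2n^2$ entries. \qed

\end{document}
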